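# SHARP BOUNDS ON STRICT CONVEXITY AND WEIGHT PRECISION IN LOG-SINR RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how firmly the user weights determine the operating point when a weighted sum of $K$ log-SINRs is maximized under a total power constraint. For convex interference functions, which include linear and worst-case models, we determine exactly the largest loss that wrong weights can cause. It is finite if and only if the true weights satisfy every weak inequality between subset sums of the weights used. It follows that the best channel-independent modulus of convexity of the QoS region is given, within a factor $16K$, by the smallest gap between these subset sums. This gap is exponentially small for every weight vector. If the interference has dynamic range at most $R$ nats, then $(1+o(1))K\min\{\log_2R,\,K\log_23\}$ bits are necessary and sufficient, as $K,R\to\infty$, to describe the weights without channel knowledge and with a fixed loss. For general log-convex interference functions of unrestricted range, no finite number of bits suffices.

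## 1. INTRODUCTION

In a cross-layer design, a higher layer expresses priorities or backlogs by weights, and the physical layer optimizes a weighted sum of quality-of-service (QoS) values. Boche, Schubert, Stańczak and Wiczanowski [1] showed that this problem is well behaved for an axiomatic class of log-convex interference functions. It is convex, and under a total power constraint the QoS region is strictly convex. Each weight vector therefore selects one operating point. This leaves open how strongly the region is curved, and how precisely the weights must be specified.

In this paper we answer both questions for the log-SINR, a borderline member of the QoS class of [1]. Earlier results on this region are mainly qualitative. For noiseless linear interference, the Friedland–Karlin inequality [2] gives its supporting hyperplanes, and strict convexity is characterized by the pattern of nonzero gains [3, 4]. Sufficient conditions for convex utility regions in more recent network models are given in [5]. We know of no earlier bound on the curvature that holds for all channels, or of tight bounds on the precision of the weights.

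Our tools come from matrix scaling and transportation problems. There it is classical that subset sums of the marginals govern degeneracy [6], and stability under changes of the marginals is an active subject [7]. We also use the north-west corner rule and its Hoeffding–Fréchet extremal property. Our bit count is related to Zuev's count of threshold functions [8]. All proofs are given after the conclusions.

We use the following notation. Logarithms are natural unless a base is shown. A *weight vector* is positive and sums to one, and $\alpha(A)=\sum_{k\in A}\alpha_k$. A vector is *ternary* if its entries lie in $\{0,\pm1\}$. For vectors or matrices, $D(\mathbf x\|\mathbf y)=\sum_ix_i\log(x_i/y_i)$, where terms with $x_i=0$ vanish. Finally, $\operatorname{osc}\mathbf x=\max_kx_k-\min_kx_k$.

**Interference Model.** There are $K\ge2$ users with powers $\mathbf p$. We adopt the axioms of [1].

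**Definition 1.** A map $\mathcal I_k:\mathbb R_+^{K+1}\to\mathbb R_+$ of $(\mathbf p,\sigma^2)$ is an *interference function* if it is continuous (A1), positively homogeneous of degree one (A2), nondecreasing in $\mathbf p$ (A3), and strictly increasing in $\sigma^2$ (A4).

We normalize $\sigma^2=1$ and write $\mathcal I_k(\mathbf p)=\mathcal I_k(\mathbf p,1)$. A *system* consists of $K$ interference functions and a budget $P$. It is called

- *log-convex* if each $\log\mathcal I_k(e^{\mathbf s})$ is convex in $\mathbf s$;
- *convex* if each $\mathcal I_k$ is convex in $(\mathbf p,\sigma^2)$;
- *linear* if $\mathcal I_k=\sum_lV_{kl}p_l+\sigma^2$ with $V_{kl}\ge0$. Self-interference $V_{kk}>0$ is allowed.

Convex interference functions are maxima of linear ones [9]. They model worst-case interference, and they are log-convex.

An *allocation* is a vector $\mathbf p>0$ with $\|\mathbf p\|_1\le P$. Its QoS is $Q_k(\mathbf p)=\log(p_k/\mathcal I_k(\mathbf p))$. We consider
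$$\max_{\mathbf p}\ \boldsymbol\alpha\cdot\mathbf Q(\mathbf p),\tag{1}$$
which is problem (9) of [1] with $g(x)=\log x$.

An optimizer exists because $\mathcal I_k(\mathbf p)\ge\mathcal I_k(\mathbf 0)>0$. By A2 and A4 it uses the full budget. In a log-convex system it is unique, since the geometric mean of two distinct optimizers would be optimal with less power. We denote it by $\mathbf p^\alpha$ and put $\mathbf Q^\alpha=\mathbf Q(\mathbf p^\alpha)$. The *loss* of an allocation $\mathbf p$ for the weights $\boldsymbol\beta$ is $\boldsymbol\beta\cdot(\mathbf Q^\beta-\mathbf Q(\mathbf p))$.

## 2. LOSS CAUSED BY MISMATCHED WEIGHTS

Suppose that (1) is solved for $\boldsymbol\alpha$ while the true weights are $\boldsymbol\beta$. The worst-case loss is
$$\Lambda(\boldsymbol\beta|\boldsymbol\alpha)=\sup_{\text{convex systems}}\boldsymbol\beta\cdot(\mathbf Q^\beta-\mathbf Q^\alpha).$$
No restriction is placed on the gains or on the budget.

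We call $\boldsymbol\beta$ *compatible* with $\boldsymbol\alpha$ if
$$\alpha(A)\ge\alpha(B)\ \Longrightarrow\ \beta(A)\ge\beta(B)\quad\text{for all sets }A,B.$$
Equivalently, $\mathbf v\cdot\boldsymbol\alpha\ge0$ implies $\mathbf v\cdot\boldsymbol\beta\ge0$ for all ternary $\mathbf v$.

Let $\pi,\tau$ be two orderings of the users. Divide $[0,1]$ into consecutive intervals of lengths $\alpha_k$, once in the order $\pi$ and once in the order $\tau$. Let $S^{\pi\tau}_{kl}(\boldsymbol\alpha)$ be the length of the overlap between the interval of user $k$ in the first division and that of user $l$ in the second. This *staircase matrix* has row and column sums $\boldsymbol\alpha$, and at most $2K-1$ nonzero entries.

The lower bounds use a simple family of linear systems. A *two-group network* splits the users into nonempty groups $A,B$ and a possibly empty rest $C$, with
$$\mathcal I_k=1+\sum_{l\in B}p_l\ \ (k\in A),\qquad\mathcal I_k=1+\sum_{l\in A}p_l\ \ (k\in B),\qquad\mathcal I_k=1\ \ (k\in C).$$
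All its gains are $0$ or $1$, and it has no self-interference.

**Theorem 1.** *If $\boldsymbol\beta$ is compatible with $\boldsymbol\alpha$, then*
$$\Lambda(\boldsymbol\beta|\boldsymbol\alpha)=\max_{\pi,\tau}D\big(\mathbf S^{\pi\tau}(\boldsymbol\beta)\,\big\|\,\mathbf S^{\pi\tau}(\boldsymbol\alpha)\big)-D(\boldsymbol\beta\|\boldsymbol\alpha)<\infty,\tag{2}$$
*and this value is approached by linear systems. Otherwise the loss is unbounded, already over two-group networks.*

For example, using $(0.4,0.6)$ in place of $(0.3,0.7)$ costs at most
$$0.3\log\tfrac34+0.4\log2-0.7\log\tfrac76\approx0.083$$
nats, or about $0.36$ dB, in every convex system. Using $(0.49,0.51)$ in place of $(0.51,0.49)$ can cost arbitrarily much.

The guarantee does not extend to the whole class of [1].

**Theorem 2.** *For any weight vectors $\boldsymbol\alpha\ne\boldsymbol\beta$ and any $L>0$, there is a log-convex system in which every allocation has loss greater than $L$ for $\boldsymbol\alpha$ or for $\boldsymbol\beta$.*

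## 3. CURVATURE OF THE ACHIEVABLE REGION

By Theorem 1, every achievable QoS vector of a convex system satisfies
$$\boldsymbol\beta\cdot(\mathbf Q-\mathbf Q^\alpha)\le\Lambda(\boldsymbol\beta|\boldsymbol\alpha)\quad\text{for all weight vectors }\boldsymbol\beta,$$
and none of these inequalities can be tightened. The case $\boldsymbol\beta=\boldsymbol\alpha$ is the supporting hyperplane. The other cases force the region to bend away from it. The amount of bending is governed by the subset-sum gap
$$\Delta(\boldsymbol\alpha)=\min\{|\mathbf v\cdot\boldsymbol\alpha|:\ \mathbf v\ne\mathbf 0\text{ ternary}\}.$$

**Theorem 3.** *In every convex system, every allocation $\mathbf p$ satisfies*
$$\boldsymbol\alpha\cdot(\mathbf Q^\alpha-\mathbf Q(\mathbf p))\ge\frac{\Delta(\boldsymbol\alpha)}4\min\Big\{t,\frac{t^2}{8K}\Big\},\qquad t=\operatorname{osc}(\mathbf Q(\mathbf p)-\mathbf Q^\alpha).\tag{3}$$
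*Conversely, for every $\boldsymbol\alpha$ and all $t,\epsilon>0$, there are a linear system and a full-power allocation $\mathbf p$ with*
$$\operatorname{osc}(\mathbf Q(\mathbf p)-\mathbf Q^\alpha)\ge t-\epsilon,\qquad\boldsymbol\alpha\cdot(\mathbf Q^\alpha-\mathbf Q(\mathbf p))\le\Delta(\boldsymbol\alpha)\min\{t,t^2/2\}+\epsilon.$$

The two bounds differ by a factor of at most $16K$. Thus strict convexity holds uniformly over all convex systems at exactly those weights whose subset sums are all distinct. Equal weights do not have this property.

The $2^K$ subset sums lie in $[0,1]$, so
$$\Delta(\boldsymbol\alpha)\le\frac1{2^K-1},$$
with equality for $\alpha_k\propto2^k$. Hence no choice of weights guarantees more than an exponentially small curvature, even for linear interference.

## 4. RESOURCE ALLOCATION WITH QUANTIZED WEIGHTS

Now let the higher layer know the weights $\boldsymbol\beta$ but not the system. It sends one of $N$ messages, chosen deterministically. The physical layer knows the system and maps the message to an allocation by an arbitrary deterministic rule.

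The *dynamic range* of a system is the maximum of $\log(\mathcal I_k(\mathbf p)/\mathcal I_k(\mathbf 0))$ over all $k$ and all $\mathbf p\ge0$ with $\|\mathbf p\|_1\le P$. Let $b(K,R,L)$ be the least value of $\log_2N$ that guarantees loss at most $L$, for all weight vectors and all convex systems of dynamic range at most $R$. We allow $R=\infty$.

**Theorem 4.** *Fix $L>0$. There is a constant $c_L$ such that, for all $K$ and $R$,*
$$b(K,R,L)\le K\min\{\log_2(R+1),\,K\log_23\}+c_LK.\tag{4}$$
*If $K\to\infty$ and $R=R(K)\to\infty$, then*
$$b(K,R,L)=(1+o(1))\,K\min\{\log_2R,\,K\log_23\}.\tag{5}$$
*The lower bound in (5) holds even if only two-group networks occur.*

The upper bound is achieved by solving (1) with quantized weights. The required precision per user grows like $\log_2R$ and then saturates at about $1.585K$ bits, whatever the fixed tolerance $L$. Saturation occurs only at $R\approx3^K$, far beyond practical ranges for large $K$. By Theorem 2 there is no saturation for log-convex systems. At unrestricted range, distinct weight vectors then need distinct messages.

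## 5. CONCLUSIONS

For the log-SINR under a total power constraint, the strict convexity found in [1] has a sharp quantitative form when the interference functions are convex. The worst case is governed by the subset sums of the weights and is approached by linear systems. This yields the exact loss from mismatched weights, the curvature within a factor $16K$, and the asymptotic number of bits that the layers must exchange.

Other QoS functions and adaptive receivers are not covered. If self-interference is excluded, the finiteness criterion of Theorem 1 and all of Theorem 4 remain valid, but (2) is established only as an upper bound.

## Proofs

We begin with two lemmas. In a two-group network, let $x,y,z$ be the total powers of $A,B,C$.

**Lemma 1.** *Let $P\ge3$. If $d=\beta(A)-\beta(B)>0$, every allocation with $x\le y$ has loss at least $d\log P-\log6$ for $\boldsymbol\beta$. If $\alpha(A)\le\alpha(B)$, then $\mathbf p^\alpha$ has $x\le y$.*

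*Proof.* For given $x,y,z$, it is optimal to share the power of each group in proportion to the weights. Up to a constant, the objective for $\boldsymbol\beta$ is then
$$\beta(A)\log\frac x{1+y}+\beta(B)\log\frac y{1+x}+\beta(C)\log z,$$
where the last term is absent if $C$ is empty.

If $x\le y$, the first two terms sum to at most $d\log\frac{1+x}{1+y}\le0$. The value is therefore at most $\beta(C)\log P$. The choice $x=z=P/3$, $y=1$ gives at least $(d+\beta(C))\log P-\log6$. This proves the first claim.

Exchanging $x$ and $y$ changes the objective for $\boldsymbol\alpha$ by $(\alpha(B)-\alpha(A))\log\frac{x(1+x)}{y(1+y)}$. An optimizer with $x>y$ would thus contradict uniqueness. ∎

**Lemma 2.** *Let $\mathbf X\ge0$ have row and column sums $\boldsymbol\alpha$. Let $\mathbf r>0$ and $m_k=\sum_lX_{kl}r_l/\alpha_k$. Then there are linear systems and full-power allocations $\mathbf p$ for which $\mathbf Q(\mathbf p)-\mathbf Q^\alpha$ is arbitrarily close to $(\log(r_k/m_k))_k$.*

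*Proof.* Put $\mathbf X^\epsilon=(1-\epsilon)\mathbf X+\epsilon\boldsymbol\alpha\boldsymbol\alpha^T$ and $V_{kl}=X^\epsilon_{kl}/\alpha_k-1/P$, with $P$ so large that $V_{kl}\ge0$. At full power, $\mathcal I_k(\mathbf p)=\sum_lX^\epsilon_{kl}p_l/\alpha_k$. Jensen's inequality and the column sums give
$$\sum_k\alpha_k\log\mathcal I_k(\mathbf p)\ge\sum_l\alpha_l\log p_l,$$
with equality for constant $\mathbf p$. Hence $\mathbf Q^\alpha=\mathbf 0$. Take $\mathbf p\propto\mathbf r$ and let $\epsilon\to0$. ∎

**Thm. 1.** If $\boldsymbol\beta$ is not compatible with $\boldsymbol\alpha$, there are disjoint sets with $\alpha(A)\le\alpha(B)$ and $\beta(A)>\beta(B)$. Both are nonempty. By Lemma 1, the loss tends to infinity with $P$.

Now assume compatibility. An entry $S_{kl}^{\pi\tau}(\boldsymbol\alpha)$ vanishes exactly when one of its two intervals ends no later than the other begins. This is an inequality between subset sums, so it also holds for $\boldsymbol\beta$. The support of $\mathbf S^{\pi\tau}(\boldsymbol\beta)$ thus lies in that of $\mathbf S^{\pi\tau}(\boldsymbol\alpha)$, and the right side of (2) is finite.

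*Upper bound.* Fix a convex system. The functions $J_k(\mathbf q)=\mathcal I_k(\mathbf q,\|\mathbf q\|_1/P)$ are convex, homogeneous and nondecreasing, and they equal $\mathcal I_k(\mathbf q)$ at full power. Hence $\mathbf p=\mathbf p^\alpha$ minimizes $\sum_k\alpha_k\log(J_k(\mathbf q)/q_k)$ over all $\mathbf q>0$. Since $\log u\le u-1$, it also minimizes the convex function
$$\sum_k\alpha_k\Big(\frac{J_k(\mathbf q)}{J_k(\mathbf p)}-\log q_k\Big).$$
So there are subgradients $\boldsymbol\xi_k$ of $J_k$ at $\mathbf p$ with $\sum_k\alpha_k\xi_{kl}/J_k(\mathbf p)=\alpha_l/p_l$ for all $l$. Monotonicity and homogeneity give
$$\boldsymbol\xi_k\ge0,\qquad\boldsymbol\xi_k\cdot\mathbf p=J_k(\mathbf p),\qquad J_k(\mathbf q)\ge\boldsymbol\xi_k\cdot\mathbf q.$$
Thus $X_{kl}=\alpha_k\xi_{kl}p_l/J_k(\mathbf p)$ is nonnegative, with row and column sums $\boldsymbol\alpha$.

Put
$$r_l=\frac{p_l^\beta}{p_l},\qquad m_k=\sum_l\frac{X_{kl}r_l}{\alpha_k},\qquad a_k=\frac{\beta_k}{\alpha_km_k}.$$
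Then $J_k(\mathbf p^\beta)\ge m_kJ_k(\mathbf p)$, so
$$\boldsymbol\beta\cdot(\mathbf Q^\beta-\mathbf Q^\alpha)\le\sum_k\beta_k\log\frac{r_k}{m_k}=\sum_k\beta_k\log(a_kr_k)-D(\boldsymbol\beta\|\boldsymbol\alpha).\tag{6}$$

Let $\pi$ sort $\mathbf a$ in decreasing order and $\tau$ sort $\mathbf r$ in increasing order. Write $\mathbf S=\mathbf S^{\pi\tau}(\boldsymbol\alpha)$ and $\mathbf Y=\mathbf S^{\pi\tau}(\boldsymbol\beta)$. For all $u,u'>0$, the matrix $\mathbf S$ gives the set $\{(k,l):a_k>u,\ r_l>u'\}$ the least mass that its marginals permit. Integration over $u,u'$ yields
$$\sum_{k,l}S_{kl}a_kr_l\le\sum_{k,l}X_{kl}a_kr_l=1.$$
Since $\mathbf Y$ has row and column sums $\boldsymbol\beta$, Jensen's inequality gives
$$\sum_k\beta_k\log(a_kr_k)=\sum_{k,l}Y_{kl}\log(a_kr_l)\le D(\mathbf Y\|\mathbf S)+\log\sum_{k,l}S_{kl}a_kr_l\le D(\mathbf Y\|\mathbf S).$$
With (6), this proves the upper bound.

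*Lower bound.* Fix any $\pi,\tau$ and define $\mathbf S,\mathbf Y$ as above. Along $[0,1]$, each new overlap involves a new row or a new column. The support of $\mathbf S$, viewed as a bipartite graph, is therefore a forest.

For $0<\eta<1$, the matrix $\mathbf Y^\eta=(1-\eta)\mathbf Y+\eta\mathbf S$ has the same support as $\mathbf S$. Proceeding along each tree, we find $\mathbf a,\mathbf r>0$ with $S_{kl}a_kr_l=Y^\eta_{kl}$. Apply Lemma 2 with $\mathbf X=\mathbf S$. Here $m_k=\beta_k^\eta/(\alpha_ka_k)$, where $\boldsymbol\beta^\eta=(1-\eta)\boldsymbol\beta+\eta\boldsymbol\alpha$. The supremum of the loss over linear systems is thus at least
$$\sum_k\beta_k\log\frac{r_k}{m_k}=\sum_{k,l}Y_{kl}\log\frac{Y^\eta_{kl}}{S_{kl}}-\sum_k\beta_k\log\frac{\beta_k^\eta}{\alpha_k}.$$
Let $\eta\to0$. ∎

**Thm. 2.** Let $\boldsymbol\theta=(\boldsymbol\alpha+\boldsymbol\beta)/2$ and $\mathcal I_k=\prod_lp_l^{\theta_l}+\sigma^2$ for all $k$. These functions satisfy A1–A4 and are log-convex. With $\mathbf p=e^{\mathbf s}$, we always have
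$$\boldsymbol\theta\cdot\mathbf Q(\mathbf p)=\boldsymbol\theta\cdot\mathbf s-\log(1+e^{\boldsymbol\theta\cdot\mathbf s})<0.$$
Take $\mathbf s=t(\boldsymbol\beta-\boldsymbol\theta)+c\mathbf 1$, with $c$ chosen so that $\boldsymbol\theta\cdot\mathbf s=0$. Then $\boldsymbol\beta\cdot\mathbf Q=t\|\boldsymbol\beta-\boldsymbol\theta\|_2^2-\log2$. The point $-\mathbf s$ gives the same value for $\boldsymbol\alpha$.

Choose $P$ so that both points are feasible. The two losses of any allocation then sum to more than $2t\|\boldsymbol\beta-\boldsymbol\theta\|_2^2-2\log2$. This exceeds $2L$ for large $t$. ∎

**Thm. 3.** Write $\Delta=\Delta(\boldsymbol\alpha)$. For (3) we may assume $\Delta,t>0$. Let $i$ and $j$ index a largest and a smallest entry of $\mathbf Q(\mathbf p)-\mathbf Q^\alpha$. Put $\boldsymbol\beta=\boldsymbol\alpha+h(\mathbf e_i-\mathbf e_j)$ with $0<h\le\Delta/2$.

Every ternary form changes by at most $2h\le\Delta$, and $\alpha_j\ge\Delta$. So $\boldsymbol\beta$ is a weight vector compatible with $\boldsymbol\alpha$. Each nonzero entry of $\mathbf S=\mathbf S^{\pi\tau}(\boldsymbol\alpha)$ equals $\mathbf v\cdot\boldsymbol\alpha\ge\Delta$ for some ternary $\mathbf v$. By compatibility, the corresponding entry of $\mathbf Y=\mathbf S^{\pi\tau}(\boldsymbol\beta)$ is $\mathbf v\cdot\boldsymbol\beta$. Hence
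$$D(\mathbf Y\|\mathbf S)\le\sum_{S_{kl}>0}\frac{(Y_{kl}-S_{kl})^2}{S_{kl}}\le\frac{8Kh^2}\Delta.$$
Theorem 1 now gives
$$\boldsymbol\alpha\cdot(\mathbf Q(\mathbf p)-\mathbf Q^\alpha)+ht=\boldsymbol\beta\cdot(\mathbf Q(\mathbf p)-\mathbf Q^\alpha)\le8Kh^2/\Delta.$$
The choice $h=\min\{\Delta t/(16K),\Delta/2\}$ proves (3).

For the converse, take disjoint sets $A,B$, not both empty, with $\alpha(A)-\alpha(B)=\Delta$. If $B$ is empty, then $A$ is a single user. In that case replace $A$ by the set of all users and $B$ by all users except that one. Put $\lambda=\Delta/\alpha(A)$.

For $l\in B$, set $X_{kl}=\alpha_k\alpha_l/\alpha(A)$ if $k\in A$, and $X_{kl}=0$ otherwise. Fill the remaining columns with nonnegative entries so that all row and column sums are $\boldsymbol\alpha$. Let $r_l=e^t$ on $B$ and $r_l=1$ elsewhere. Then $m_k=\lambda+(1-\lambda)e^t$ on $A$ and $m_k=1$ elsewhere.

The vector $(\log(r_k/m_k))_k$ has oscillation at least $t$. Its inner product with $-\boldsymbol\alpha$ is
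$$f(t)=\alpha(A)\log(\lambda+(1-\lambda)e^t)-\alpha(B)t.$$
Put $u=\lambda/(\lambda+(1-\lambda)e^t)$, so that $0\le u\le\lambda$. Then
$$f'=\Delta-\alpha(A)u\le\Delta,\qquad f''=\alpha(A)u(1-u)\le\Delta.$$
Since $f(0)=f'(0)=0$, we obtain $f(t)\le\Delta\min\{t,t^2/2\}$. Apply Lemma 2. ∎

**Thm. 4.** We give two encoders, followed by two lower bounds.

*Encoder for finite $R$.* Let $\epsilon_0=\min\{L,1\}/4$ and $M=\lceil K(2R+\log(1/\epsilon_0))/\epsilon_0\rceil$. Send the integers $\lfloor M\beta_k\rfloor$, and solve (1) with $\alpha_k\propto\lfloor M\beta_k\rfloor+1$. There are at most $\binom{M+K}K$ messages, which takes at most $K\log_2(R+1)+c_LK$ bits.

We have $\boldsymbol\alpha=\theta\boldsymbol\beta+(1-\theta)\boldsymbol\beta'$ for a weight vector $\boldsymbol\beta'$, where $(1-\theta)/\theta\le K/M$. Put $\epsilon=\epsilon_0e^{-R}$ and $\tilde{\mathbf p}=(1-\epsilon)\mathbf p^\beta+\epsilon P\boldsymbol\beta'$. By convexity, $\mathcal I_k(\tilde{\mathbf p})\le(1+\epsilon_0)\mathcal I_k(\mathbf p^\beta)$. Hence $Q_k(\tilde{\mathbf p})\ge Q_k^\beta-3\epsilon_0$. By Jensen's inequality,
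$$\boldsymbol\beta'\cdot(\mathbf Q^\alpha-\mathbf Q(\tilde{\mathbf p}))\le R+\sum_k\beta_k'\log\frac{p_k^\alpha}{\epsilon P\beta_k'}\le2R+\log\frac1{\epsilon_0}.$$
Since $\boldsymbol\alpha\cdot(\mathbf Q^\alpha-\mathbf Q(\tilde{\mathbf p}))\ge0$, it follows that
$$\boldsymbol\beta\cdot(\mathbf Q(\tilde{\mathbf p})-\mathbf Q^\alpha)\le\frac KM\Big(2R+\log\frac1{\epsilon_0}\Big)\le\epsilon_0.$$
The loss is therefore at most $4\epsilon_0\le L$.

*Encoder for arbitrary $R$.* The hyperplanes with ternary normals number fewer than $3^K/2$. They cut the closed weight simplex into polytopes. Consider flags $F_0\subset\dots\subset F_{K-1}$ of faces of these polytopes, with $\dim F_j=j$.

The affine hull of $F_{j-1}$ is cut from that of $F_j$ by one of the hyperplanes. Given all the hulls, $F_0$ is determined, and $F_j$ is determined by $F_{j-1}$ and a choice of side. There are thus at most $3^{K(K-1)}$ flags.

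By barycentric subdivision, $\boldsymbol\beta$ is a convex combination $\sum_j\lambda_j\mathbf c_j$ of the barycenters of the faces of some flag. Let $M=\lceil K/L\rceil$. Send the flag and the integers $n_j=\lceil M\lambda_j\rceil$. These integers have at most $\binom{M+2K}K\le(e(3+1/L))^K$ possible values. Solve (1) with $\boldsymbol\alpha\propto\sum_jn_j\mathbf c_j$.

Then $\boldsymbol\alpha=\theta\boldsymbol\beta+(1-\theta)\boldsymbol\beta'$ with $\boldsymbol\beta'\in F_{K-1}$ and $\theta\ge M/(M+K)$. No ternary form changes sign on $F_{K-1}$. So $\boldsymbol\beta$ is compatible with $\boldsymbol\alpha$, and all staircase entries are nonnegative linear functions on $F_{K-1}$. Hence $\mathbf S^{\pi\tau}(\boldsymbol\alpha)\ge\theta\,\mathbf S^{\pi\tau}(\boldsymbol\beta)$. By (2), the loss is at most $\log(1/\theta)\le K/M\le L$. This completes the proof of (4).

*Separation of messages.* For the lower bound we may assume $R\le3^K$, since $b$ is nondecreasing in $R$. Two-group networks with $P=e^R-1$ have dynamic range $R$. Put
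$$\delta=\frac{L+\log6}{\log P},$$
so that $1/R\le\delta=O(1/R)$. Every valid scheme has the following property.

**(S)** If $\boldsymbol\beta$ and $\boldsymbol\beta'$ share a message, no ternary $\mathbf v$ satisfies both $\mathbf v\cdot\boldsymbol\beta>\delta$ and $\mathbf v\cdot\boldsymbol\beta'<-\delta$.

Indeed, otherwise take the network with $A=\{k:v_k=1\}$ and $B=\{k:v_k=-1\}$. The common allocation has $x\le y$ or $y\le x$. By Lemma 1, one of its two losses exceeds $L$.

*Lower bound for $\log_2R\le\sqrt K$.* Let $m=\lceil\log_3(1/\delta)\rceil=o(K)$. Consider the weight vectors whose first $m$ entries are $3^{-1},\dots,3^{-m}$. Their other entries sum to $s=(1+3^{-m})/2$.

For two such vectors, put $v_k=\operatorname{sign}(\beta_k-\beta'_k)$ for $k>m$. The ternary combinations of the first $m$ entries comprise all multiples of $3^{-m}$ of modulus at most $s-3^{-m}$. We can therefore choose $v_1,\dots,v_m$ so that $|\mathbf v\cdot(\boldsymbol\beta+\boldsymbol\beta')/2|\le3^{-m}\le\delta$. Also, $\mathbf v\cdot(\boldsymbol\beta-\boldsymbol\beta')=\|\boldsymbol\beta-\boldsymbol\beta'\|_1$. By (S), two such vectors with the same message are at $\ell_1$-distance at most $4\delta$.

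In the $d=K-m-1$ free coordinates, these vectors fill a simplex of volume $s^d/d!$. An $\ell_1$-ball of radius $4\delta$ has volume $(8\delta)^d/d!$. Hence $N\ge(16\delta)^{-d}$, and $\log_2N\ge(1-o(1))K\log_2R$.

*Lower bound for $\log_2R>\sqrt K$.* Let $w=2K/3+O(1)$ maximize $\binom Kw2^w$. The number $n$ of ternary vectors with exactly $w$ nonzero entries is at least $3^K/(K+1)$. Put $M=\lfloor1/(K^2\delta)\rfloor$. Then $M\le n$ and $\log_2M=(1-o(1))\log_2R$.

Draw $\mathbf v_1,\dots,\mathbf v_M$ independently and uniformly from these $n$ vectors, and put $\mathbf u_i=\mathbf v_i/\sqrt w$. Their orthogonal hyperplanes cut the Euclidean unit ball into convex cells. Independently, draw $\boldsymbol\omega$ uniformly from the ball.

A one-dimensional projection of $\boldsymbol\omega$ has density $c(1-x^2)^{(K-1)/2}$, where $c=(1+o(1))\sqrt{K/2\pi}$. A two-dimensional projection has density at most $K/2\pi$. We show that each of the following holds with probability $1-o(1)$.

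(a) For all $i$, $|\mathbf u_i\cdot\boldsymbol\omega|>2\delta$.

(b) For all $i$ and all $\mathbf x$ in the cell of $\boldsymbol\omega$, $|\mathbf u_i\cdot\mathbf x|\le(K+1)K^2|\mathbf u_i\cdot\boldsymbol\omega|$.

(c) The vectors with index in $W=\{i:|\mathbf u_i\cdot\boldsymbol\omega|\le K/M\}$ have rank at least $\kappa$, for a deterministic $\kappa=(1-o(1))K$.

Property (a) fails with probability at most $4c\delta M=o(1)$.

For (b), shrink each cell about its centroid by the factor $1-K^{-2}$. This removes at most a fraction $1/K$ of the volume. Let $\boldsymbol\omega$ lie in a shrunken cell. A linear form that is nonnegative on the original cell is, at $\boldsymbol\omega$, at least $K^{-2}$ times its value at the centroid. By Minkowski's centroid inequality for convex bodies in $\mathbb R^K$, its value at the centroid is at least $1/(K+1)$ times its maximum on the cell. This gives (b).

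For (c), put
$$Z=|W|,\qquad\mu=\mathbb EZ=(2+o(1))cK=\Theta(K^{3/2}),\qquad\rho_{ij}=\mathbf u_i\cdot\mathbf u_j.$$
The matrix $\mathbf G=\sum_{i\in W}\mathbf u_i\mathbf u_i^T$ has trace $Z$ and squared Frobenius norm $F=\sum_{i,j\in W}\rho_{ij}^2$. Thus $F\ge Z^2/K$, and $\operatorname{rank}\mathbf G\ge Z^2/F$ whenever $Z>0$.

Pairs with $|\rho_{ij}|=1$, including $i=j$, contribute at most $\mu+2M\mu/n\le3\mu=o(\mu^2/K)$ to each of $\mathbb EZ^2$ and $\mathbb EF$. Given $\mathbf u_i,\mathbf u_j$ with $|\rho_{ij}|<1$, the two-dimensional density bound gives
$$\Pr(i,j\in W)\le(1+o(1))\frac{(\mu/M)^2}{\sqrt{1-\rho_{ij}^2}},$$
and in this case $1-\rho_{ij}^2\ge1/w$. For $i\ne j$, symmetry gives $\mathbb E\rho_{ij}^2=1/K$, and Hoeffding's inequality gives $\Pr(|\rho_{ij}|>K^{-1/4})\le2e^{-w/(2\sqrt K)}$. Therefore
$$\mathbb EZ^2\le(1+o(1))\mu^2,\qquad\mathbb EF\le(1+o(1))\mu^2/K.$$
So $Z/\mu\to1$ in probability, and the nonnegative variable $F-Z^2/K$ has mean $o(\mu^2/K)$. By Markov's inequality, $Z^2/(KF)\to1$ in probability. This proves (c).

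Now fix the $\mathbf v_i$ so that (a)–(c) hold on at least half of the ball, and call such points *good*. On the cell of a good point, $\kappa$ linearly independent integer forms $\mathbf v_i\cdot\mathbf x$ are bounded in modulus by $K^5/M$. They have a $\kappa\times\kappa$ minor of modulus at least one, so the cell has volume at most $2^K(K^5/M)^\kappa$. The ball has volume at least $2^KK^{-K/2}$.

Label each point $\boldsymbol\omega$ without zero coordinates by its sign pattern and by the message of the weight vector $(|\omega_k|/\|\boldsymbol\omega\|_1)_k$. There are at most $2^KN$ labels. Since $\|\boldsymbol\omega\|_1\le\sqrt K$ and $w\ge K/4$, property (a) gives $|\mathbf v_i\cdot\boldsymbol\omega|/\|\boldsymbol\omega\|_1>\delta$. By (S), good points with the same label lie in the same cell. Hence
$$2^KN\cdot K^{K/2}(K^5/M)^\kappa\ge\tfrac12.$$
It follows that $\log_2N\ge\kappa\log_2M-O(K\log K)=(1-o(1))K\log_2R$. Together with (4), the two lower bounds prove (5). ∎
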